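# Closed-loop Competitive Pricing with Fixed Inventories in Large Stationary Markets

Claude

*Autonomous unpublished manuscript*

#### Abstract

Perakis and Sood describe competition among sellers of fixed inventories by an open-loop equilibrium, in which demand is deterministic and price paths are chosen in advance. We ask when this describes *every* equilibrium of a large stationary market in which demand is random and sellers react to one another. For linear, nested logit and attraction demand (which includes logit), we show that under an explicit scarcity condition all equilibria converge to the constant market-clearing prices. For attraction demand with one customer in each of $T$ periods we prove more. Under strict scarcity, a seller's revenue is the same in all Nash equilibria up to an additive constant, with an explicit $\log T$ term. For arbitrary inventories we find the limit set of Nash equilibrium revenues when the price range is wide and includes prices below cost. This set is a single point exactly when the scarcity condition holds, and it can exclude the open-loop outcome.

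## I. Introduction

This paper asks when the deterministic model of Perakis and Sood [18] predicts the behavior of sellers who are not committed to their prices. An *open-loop* policy fixes all prices before the season starts. A *closed-loop* policy lets each price depend on earlier prices and sales.

Consider two hotels selling rooms for the same night. Each watches the other. One may hold its rates high until its rival fills up, or threaten a price war in order to keep rates high. The open-loop model allows neither tactic. The closed-loop game allows both, but it may have many equilibria, and its state space grows exponentially with the number of sellers. One would like to know when the simple model can safely be used in its place.

We give three answers for markets in which customers' preferences do not change over the season.

1) **Scarce inventories force the market-clearing outcome** (Theorem 4.1). For linear, nested logit and attraction demand satisfying a scarcity condition, seller $i$ earns $p_i^*C_i+O(\sqrt\Lambda)$ in every equilibrium. Here $C_i$ is her inventory, $p^*$ is the market-clearing price vector and $\Lambda$ is the expected number of customers. Prices converge to $p^*$ in time average.

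2) **Under strict scarcity, revenues are determined up to a constant** (Theorem 4.2). For attraction demand with one customer per period, every Nash equilibrium gives seller $i$
$$p_i^*C_i-\kappa_i\log T+O(1),$$
with $\kappa_i$ explicit. Equilibrium prices follow an explicit feedback rule, with a bounded total of truncated squared errors.

3) **The scarcity condition is sharp** (Theorem 4.3). In the same model, with a wide price range that includes prices below cost, we find all limits of Nash equilibrium revenues for every inventory vector. When the condition fails, they form a set with nonempty interior.

The bounds on equilibrium revenues and prices apply to all Nash equilibria, hence to all subgame perfect and Markov perfect ones. The equilibria that we construct for the third result are exact Nash equilibria, but we do not claim that they are subgame perfect.

Section II discusses earlier work and Section III sets up the game. Section IV proves the three results. Section V treats computation and learning, and Section VI gives an example.

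## II. Literature Review

Perakis and Sood [18] study existence, uniqueness and computation of open-loop equilibria, with demand that may vary over time. For linear demand, Gao, Iyer and Topaloglu [11] show that an equilibrium with recourse may fail to exist or to be unique. They build an approximate one when sellers have little influence on each other.

For random demand, Lin and Sibdari [16] prove existence of equilibrium under logit choice, and Betancourt et al. [4] give conditions for existence and uniqueness. The closest work is Gallego and Hu [9], who derive asymptotic equilibria of the stochastic game from the deterministic one. Results of that kind exhibit one approximate equilibrium and do not say where the exact equilibria lie. We prove the converse statement for stationary markets. We know of no earlier result that identifies the large-market limit of all equilibria with differentiated products.

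Several ideas that we use come from other settings. For identical products, Dudey [7] and Martínez-de-Albéniz and Talluri [17] solve dynamic games in which a seller can wait for her rival to sell out. Market clearing at small capacities is central to Kreps and Scheinkman [14] and to the multi-period analysis of Dana and Williams [5]. Friedrich, Pásztor and Ramponi [8] observe numerically that competitive and collusive benchmark prices coincide when inventories are tight. The use of a final reward phase to enforce a Nash equilibrium is due to Benoît and Krishna [2].

For a monopolist, Gallego and van Ryzin [10] show that a constant price loses $O(\sqrt T)$. Jasin [13] reduces the loss to $O(\log T)$ by re-solving. Wang and Wang [19] show that re-solving is within a constant of optimal and that the logarithmic gap to the deterministic value cannot be removed. We need guarantees of these three kinds against arbitrary reacting rivals.

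## III. Model Formulation

We make the following assumptions.

1) **Product.** There are $n\ge2$ sellers and $T\ge 2$ periods. Seller $i$ starts with $C_i$ units and has $x_i^t$ left at the start of period $t$. There is no replenishment or salvage.

2) **Prices.** In each period the sellers with stock simultaneously post prices in $[p_{\min},p_{\max}]$. Prices are net of unit cost, so $p_{\min}$ may be negative. A sold-out seller leaves the market, which we record as $p_i=\infty$.

3) **Demand.** At most one unit is sold per period, and $d^t\in\{0,e_1,\dots,e_n\}$ is the sales vector. Given the past and the current prices $p$, seller $i$ makes a sale with probability $h_i^t(p)$, which is zero if $p_i=\infty$. There are a choice function $h$, arrival probabilities $\alpha_t$ and a number $\eta\in[0,1]$ with
$$|h_i^t(p)-\alpha_th_i(p)|\le\eta\alpha_t .$$
The market is *stationary* if $\eta=0$. It has *one customer per period* if, in addition, every $\alpha_t=1$.

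4) **Information.** Sellers observe past prices and sales.

5) **Objectives.** Seller $i$ maximizes $J_i=\mathbb E\sum_tp_i^td_i^t$, where $\infty\cdot0=0$.

The market size is $\Lambda=\sum_t\alpha_t\ge1$. We fix $c\in(0,\infty)^n$ and assume $|C_i-c_i\Lambda|\le1$. For a vector of shares $q$ we write $q_0=1-\sum_iq_i$. The letters $K$ and $\gamma$ denote positive constants that may change from line to line. They may depend on $h$, $c$ and the price range, but not on $T$, the $\alpha_t$, $\eta$ or the strategies.

### A. Demand Functions

*Linear demand.* Let $G$ be symmetric and positive definite with nonnegative entries. Then $h(p)$ maximizes $(A-p)\cdot q-\frac12q^\top Gq$ over $q\ge0$, with $q_i=0$ for sold-out sellers. The parameters are scaled so that $\sum_ih_i\le1$. Where both demands are positive, this includes the two-seller demand $D-\beta p_i+\alpha p_{-i}$ of [18] with $\beta>\alpha\ge0$.

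*Nested logit demand.* The sellers are partitioned into nests, and $H_i$ is the total share of the nest of seller $i$. For $\beta>0$ and $\omega\in(0,1]$, the shares of the sellers in stock satisfy (see [3])
$$\beta p_i=a_i-\omega\log h_i-(1-\omega)\log H_i+\log h_0 .$$

*Attraction demand.* Here $h_i=w_i/(1+\sum_jw_j)$. The attraction $w_i$ is defined by $p_i=P_i(w_i)$, and $w_i=0$ after a sell-out. Each $P_i$ is a smooth decreasing bijection from $(0,\infty)$ onto $\mathbb R$. The function $r_i(w)=wP_i(w)$ satisfies $r_i''<0$ and $r_i(0)=r_i(0+)=0$. We write
$$\lambda_i(w)=r_i'(w),\qquad \nu_i(w)=r_i(w)-wr_i'(w)>0 .$$
Logit demand is the case $P_i(w)=(a_i-\log w)/\beta_i$.

### B. Market Equilibrium Model

In an open-loop equilibrium of [18], each seller takes her rivals' price paths as given and solves
$$\max\ \sum_tp_i^td_i^t\quad\text{subject to}\quad 0\le d_i^t\le h_i^t(p_i^t,\bar p_{-i}^t),\quad \sum_td_i^t\le C_i, \tag{1}$$
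with divisible sales. For the closed-loop game we use a deliberately weak concept.

**Definition 3.1:** A possibly correlated profile of closed-loop strategies is an *$\varepsilon$-equilibrium* if no seller gains more than $\varepsilon$ by replacing her strategy before the season begins.

Every Nash equilibrium is a $0$-equilibrium.

**Definition 3.2:** A vector $p^*$ of positive prices in $(p_{\min},p_{\max})$ is *market-clearing* if $h(p^*)=c$.

## IV. Analysis of Equilibrium

Until Section IV-C we assume that a market-clearing vector $p^*$ exists.

Our first condition limits the harm that rivals can do to a seller who posts $p_i^*$. To take customers from her, they must use up their own stock.

**Condition 4.1:** For each $i$ there is $g^i\in\mathbb R_+^n$ with $g^i_i=1$ such that $g^i\cdot h(p)\ge g^i\cdot c$ whenever $p_i=p_i^*$.

The second condition expresses scarcity. A cartel that gives suitable weights to its members would choose to sell everything at $p^*$.

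**Condition 4.2:** There are $\theta\in(0,\infty)^n$, $\mu\in\mathbb R_+^n$ and $\gamma>0$ such that, for all $p$,
$$\sum_i\theta_i\big(p_ih_i(p)-p_i^*c_i\big)\le\mu\cdot(h(p)-c)-\gamma|h(p)-c|^2 .$$

For attraction demand, put $w_i^*=c_i/c_0$. We call the inventories *scarce* if
$$c_0>0,\qquad\lambda_i(w_i^*)>0\ \text{ for all }i,\qquad \sigma:=\sum_i\frac{\nu_i(w_i^*)}{\lambda_i(w_i^*)}\le1, \tag{2}$$
and *strictly scarce* if also $\sigma<1$. For logit demand, $\sigma=\sum_iw_i^*/(\beta_ip_i^*-1)$.

**Lemma 4.1:** All three demand families satisfy Condition 4.1. Condition 4.2 holds for linear demand if $A\ge2Gc$. It holds for nested logit demand if total revenue, as a function of the shares, has a nonnegative gradient at $c$. It holds for attraction demand under (2).

**Proof:** For linear demand, a seller in stock has $(Gh)_i\ge A_i-p_i$, with equality if $h_i>0$. So we may take $g^i_j=G_{ij}/G_{ii}$. Total revenue is $A\cdot h-h^\top Gh$, and we take $\theta_i=1$ and $\mu=A-2Gc$.

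For nested logit demand, the concave function $q\mapsto q_i^\omega H_i(q)^{1-\omega}-e^{a_i-\beta p_i^*}q_0$ vanishes at $c$, and at $h(p)$ whenever $p_i=p_i^*$. Its gradient at $c$ is positive and, after normalization, serves as $g^i$. Total revenue times $\beta$ equals
$$\sum_ia_ih_i-\omega\sum_ih_i\log h_i-(1-\omega)\sum_{\text{nests}}H\log H+(1-h_0)\log h_0 .$$
Each term is concave and the second is strongly concave (compare [15]). Take $\theta_i=1$ and let $\mu$ be the gradient of total revenue at $c$.

For attraction demand, $p_i=p_i^*$ gives $h_i+w_i^*\sum_jh_j=w_i^*$, which is Condition 4.1 with equality. Abbreviate $\lambda_i=\lambda_i(w_i^*)$ and $\nu_i=\nu_i(w_i^*)$. Attractions are bounded, so the tangent to $r_i$ at $w_i^*$ gives
$$p_ih_i=h_0r_i(w_i)\le\lambda_ih_i+\nu_ih_0-\gamma(w_i-w_i^*)^2,$$
with equality at $h=c$. Divide by $\lambda_i$ and add. Since $h$ is Lipschitz in $w$, Condition 4.2 holds with $\theta_i=1/\lambda_i$ and $\mu_i=1-\sigma$. $\square$

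In a stationary market with $C=c\Lambda$, the constant prices $p^*$ solve (1) if each seller's revenue is concave in her own sales and her marginal revenue is nonnegative. This marginal revenue is $\lambda_i-\nu_i/(1+\sum_{j\ne i}w_j^*)$ for attraction demand and $p_i^*-c_i/\beta$ for the linear demand of [18]. In both cases revenue is concave, and the hypotheses of Lemma 4.1 make $p^*$ an open-loop equilibrium.

### A. Best Response Problem

We bound the value of a best response from below by policies that do well against *all* strategies of the rivals.

**Proposition 4.1:** Under Condition 4.1, the constant price $p_i^*$ guarantees $J_i\ge p_i^*C_i-K(\sqrt\Lambda+\eta\Lambda)$.

**Proof:** The martingale sum $Z=\sum_tg^i\cdot(d^t-h^t(p^t))$ satisfies $\mathbb EZ^2\le K\Lambda$. If seller $i$ ends with stock, she has posted $p_i^*$ in every period, so
$$g^i\cdot(C-x^{T+1})\ge Z+\Lambda\, g^i\cdot c-K\eta\Lambda .$$
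On this event $x_i^{T+1}\le g^i\cdot x^{T+1}\le|Z|+K(1+\eta\Lambda)$. Take expectations. $\square$

**Proposition 4.2:** For linear demand with one customer per period, seller $i$ can guarantee $J_i\ge p_i^*C_i-K\log T$.

**Proof:** We may assume $T$ is large. Put $\tau=T-t+1$, $z^t=(Gx^t)_i/\tau$ and $z^*=A_i-p_i^*$, so that $z^1=z^*+O(1/T)$. For small $\delta>0$, choose a smooth nonincreasing function $\psi$ with bounded derivatives and positive admissible values, such that $\psi(z)\le A_i-z$ for $z\le z^*+\delta$, with equality near $z^*$. The seller posts $\psi(z^t)$ until $z^t>z^*+\delta$, or $x_i^t=0$, or $\tau=1$. After that she posts $p_i^*$.

Before this stopping time,
$$z^{t+1}-z^t=\frac{z^t-(Gd^t)_i}{\tau-1}.$$
This increment has size at most $K/\tau$. Its conditional mean is nonpositive, because $(Gh)_i\ge A_i-\psi(z^t)\ge z^t$.

Accumulated revenue plus $x_i^t\psi(z^t)$ changes by $(x_i^t-d_i^t)(\psi(z^{t+1})-\psi(z^t))$. Since $x_i^t\le K\tau$ and $\psi'\le0$, Taylor's formula bounds the conditional mean of this change below by $-K/\tau$. These terms add up to $-O(\log T)$.

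At the stopping time $x_i\psi(z)\le K\tau$, and this quantity is zero after a sell-out. By Azuma's inequality [1], the probability of crossing $z^*+\delta$ with $\tau$ periods left is at most $e^{-\tau/K}$. So the stopped value of $x_i\psi(z)$ has bounded expectation, while its initial value is $p_i^*C_i+O(1)$. $\square$

For the rest of this subsection, assume attraction demand, one customer per period and strict scarcity. The key variable is the excess of remaining customers over remaining stock:
$$y^t=(T-t+1)-\sum_jx_j^t .$$
A sale by a rival leaves the pair $(x_i,y)$ unchanged. A sale by seller $i$ lowers $x_i$ by one, and a customer who buys nothing lowers $y$ by one. The odds between the last two events are $w_i:1$, whatever the rivals charge. Rivals therefore affect the speed at which $(x_i,y)$ moves, but not the direction of its next step.

Put $\theta_i=1/\lambda_i(w_i^*)$. Since $\sigma<1$, there are compact intervals $W_i$ of admissible attractions, with $w_i^*$ in their interiors, such that
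$$\theta_i\min_{W_i}\lambda_i>\sum_j\theta_j\max_{W_j}\nu_j\qquad\text{for all }i. \tag{3}$$

Fix a seller and drop her index. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in the interior of $W$ and equals one on a closed interval $W'$ with $w^*$ in its interior. Define $f$ on $\mathbb R$ by $f=r$ on $W'$ and $f''=\chi r''$.

The function $f$ is concave, and it is affine on each side of $W$. Also $f\ge r$, because $f-r$ is convex and vanishes on $W'$. The slope $\ell(\rho)=f'(\rho)$ and the intercept $m(\rho)=f(\rho)-\rho f'(\rho)$ satisfy $\ell'=\chi\lambda'$ and $m'=\chi\nu'$, so they take values in $\lambda(W)$ and $\nu(W)$. Define
$$F(x,y)=\min_{\rho\in W}\,[\ell(\rho)x+m(\rho)y],\qquad k(\rho)=-\tfrac12\rho(1+\rho)f''(\rho)\ge0 .$$
Then $F(x,y)=yf(x/y)$ for $y>0$. Let $\Psi=F-k(x/y)\log y$ for $y\ge1$, and $\Psi=F$ for $y\le0$. Finally, let
$$B(x,y,w)=r(w)-w\,[\Psi(x,y)-\Psi(x-1,y)]-[\Psi(x,y)-\Psi(x,y-1)].$$

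The transition rule for $(x_i,y)$ gives, for any strategies and any stopping time $s\le T+1$,
$$\mathbb E\sum_{t<s}p_i^td_i^t=\Psi_i(C_i,y^1)-\mathbb E\,\Psi_i(x_i^s,y^s)+\mathbb E\sum_{t<s}h_0(p^t)B_i(x_i^t,y^t,w_i^t). \tag{4}$$
The process $y^t$ leaves each integer at most once, and does so with probability $h_0(p^t)$. Hence, for every $\varphi\ge0$,
$$\mathbb E\sum_th_0(p^t)\varphi(y^t)\le\sum_{y\in\mathbb Z}\varphi(y). \tag{5}$$

We measure the distance from the price $P(x/y)$ by
$$\Delta=\min\{1,(P(w)-P(x/y))^2\},$$
with $\Delta=1$ if $x=0$ or $y\le0$.

**Lemma 4.2:** For every state $(x,y)$ and every attraction $w$ available there:

(i) if $y\ge1$, then $B\le-\gamma\Delta+K\log^2(2y)/y^2$;

(ii) if $y\ge1$ and $w=x/y\in W'$, then $B\ge-K\log(2y)/y^2$;

(iii) if $y\le0$, then $B\le0$.

**Proof:** Let
$$\Gamma(\rho,w)=\ell(\rho)w+m(\rho)-r(w)=\big[f(\rho)+f'(\rho)(w-\rho)-f(w)\big]+\big[f(w)-r(w)\big].$$
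Both brackets are nonnegative. If the second vanishes, then $\chi=1$ between $w^*$ and $w$, so $f''(w)<0$. The first then vanishes only if $\rho=w$. Near such a zero, the first bracket is at least $\gamma(w-\rho)^2$. By compactness,
$$\Gamma(\rho,w)\ge\gamma(w-\rho)^2\qquad\text{for }\rho\in W .$$
For $\rho\notin W$ the tangent to $f$ is the same as at an endpoint of $W$, where $\chi=0$, so $\Gamma\ge\gamma$. Since $P$ is Lipschitz near $W$, it follows that $\Gamma(x/y,w)\ge\gamma\Delta$ whenever $y\ge1$.

Let $y\ge1$, $\rho=x/y$ and $e=\big(\tfrac12f''(\rho)+k'(\rho)\log y\big)/y$. Taylor's formula gives, with errors $O(\log(2y)/y^2)$,
$$\Psi(x,y)-\Psi(x-1,y)\approx\ell(\rho)-e,$$
$$\Psi(x,y)-\Psi(x,y-1)\approx m(\rho)-\frac{\frac12\rho^2f''(\rho)+k(\rho)-\rho k'(\rho)\log y}{y}=m(\rho)+\rho e .$$
The last equality is the definition of $k$. For $y\ge2$ the errors are uniform in $x$ because $f''$ and $k$ have compact support. For $y=1$ all terms are bounded. Therefore
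$$B=-\Gamma(\rho,w)+(w-\rho)e+O\big(\log(2y)/y^2\big).$$
This proves (ii). For (i), note that $e=0$ when $\rho\notin W$, and that $(w-\rho)e\le\Gamma/2+Ke^2$ when $\rho\in W$.

For (iii), let $\rho$ attain the minimum that defines $F(x,y)$. The two differences of $\Psi$ are at least $\ell(\rho)$ and $m(\rho)$, so $B\le-\Gamma(\rho,w)\le0$. $\square$

The *run-out policy* of seller $i$ posts $P_i(x_i^t/y^t)$ as long as $y^t\ge1$ and $x_i^t/y^t\in W_i'$. From the first period in which this fails, it posts $p_i^*$. The prices $P_i(x_i^t/y^t)$ are those that would clear the remaining market in expectation.

**Proposition 4.3:** The run-out policy guarantees $J_i\ge\Psi_i(C_i,y^1)-K$.

**Proof:** We may assume $T$ is large. Let $s$ be the first failure time. Then $s\le T+1$, because $y^{T+1}\le0$. The price posted from time $s$ on is positive. By (4), (5) and Lemma 4.2(ii),
$$J_i\ge\Psi_i(C_i,y^1)-K-K\,\mathbb E(x_i^s+y^s).$$

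Before time $s$, a customer who does not buy from a rival buys from seller $i$ with probability $x_i/(x_i+y)$. Rivals have limited stock, so there are at least $C_i+y^1$ such customers. Until time $s$, the successive values of $(x_i,y)$ are therefore those of an urn with $C_i$ white and $y^1$ black balls, emptied in random order.

Failure with $N\ge1$ balls left requires the white fraction among the last $N$ balls to differ from its initial value by at least some fixed $\delta>0$. By Hoeffding's inequality for sampling without replacement [12], this has probability at most $2e^{-2\delta^2N}$. Hence
$$\mathbb E(x_i^s+y^s)\le\sum_{N\ge1}2Ne^{-2\delta^2N}\le K.\qquad\square$$

### B. Market Equilibrium Prices

Under scarcity, the sellers' guarantees add up to almost all the weighted revenue that is feasible. This leaves little room for equilibria to differ.

**Theorem 4.1:** Under Conditions 4.1 and 4.2, every $\varepsilon$-equilibrium satisfies
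$$\max_i|J_i-p_i^*C_i|+\mathbb E\sum_t\alpha_t|h(p^t)-c|^2\le K(\sqrt\Lambda+\eta\Lambda+\varepsilon).$$
For linear demand with one customer per period, the right side can be replaced by $K(\log T+\varepsilon)$.

**Proof:** Multiply Condition 4.2 by $\alpha_t$, sum over $t$ and take expectations. Expected sales are at most $C$ and $\mu\ge0$, so
$$\sum_i\theta_i(J_i-p_i^*C_i)+\gamma\,\mathbb E\sum_t\alpha_t|h(p^t)-c|^2\le K(1+\eta\Lambda).$$
By Proposition 4.1 and Definition 3.1, each $J_i-p_i^*C_i$ is at least $-K(\sqrt\Lambda+\eta\Lambda)-\varepsilon$. Every term on the left is therefore also bounded above, as claimed. For linear demand, use Proposition 4.2 instead. $\square$

In our three families the inverse demand is Lipschitz near $c$. The same bound then holds with $\min\{1,|p^t-p^*|^2\}$ in place of $|h(p^t)-c|^2$. A constant price requires no observations, so the first bound of the theorem also holds when rivals' prices or inventories are hidden.

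**Theorem 4.2:** Assume attraction demand, one customer per period and strictly scarce inventories. Let
$$\kappa_i=-\tfrac12w_i^*(1+w_i^*)\,r_i''(w_i^*).$$
Then every $\varepsilon$-equilibrium satisfies, for every seller $i$,
$$\big|J_i-(p_i^*C_i-\kappa_i\log T)\big|\le K(1+\varepsilon),\qquad\mathbb E\sum_{t=1}^T\Delta_i^t\le K(1+\varepsilon).$$
For logit demand, $\kappa_i=(1+w_i^*)/(2\beta_i)$.

**Proof:** We may assume $T$ is large, so that $y^1\ge1$. Consider any strategy profile, and let $X=\sum_ix_i^{T+1}$ be the total unsold stock. Then $y^{T+1}=-X$, and (3) gives
$$\sum_i\theta_i\Psi_i(x_i^{T+1},y^{T+1})\ge\sum_i\theta_i\Big(x_i^{T+1}\min_{W_i}\lambda_i-X\max_{W_i}\nu_i\Big)\ge\gamma X .$$
Exactly $X$ customers buy nothing in the periods with $y^t\le0$. Since $h_0$ is bounded below, the expected number of such periods is at most $K\,\mathbb EX$.

Now take $s=T+1$ in (4), multiply by $\theta_i$ and add. Lemma 4.2(i) and (iii), together with (5), give
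$$\sum_i\theta_i\big(J_i-\Psi_i(C_i,y^1)\big)+\gamma\sum_i\mathbb E\sum_{t=1}^T\Delta_i^t\le K. \tag{6}$$
In an $\varepsilon$-equilibrium, Proposition 4.3 gives $J_i-\Psi_i(C_i,y^1)\ge-K-\varepsilon$ for every $i$. So every term in (6) has absolute value at most $K(1+\varepsilon)$.

Finally, $C_i/y^1=w_i^*+O(1/T)$ and $y^1=c_0T+O(1)$. Hence $\Psi_i(C_i,y^1)=p_i^*C_i-\kappa_i\log T+O(1)$. $\square$

### C. Equilibrium Revenues for Arbitrary Inventories

We keep attraction demand and one customer per period, but now allow any $c\in(0,\infty)^n$.

At shares $q\ge0$ with $q_0>0$, seller $i$ earns $R_i(q)=q_0r_i(q_i/q_0)$ per period. This function is concave. When $q_i>0$, its derivative is $\lambda_i-\nu_i$ in $q_i$ and $-\nu_i$ in each other share, both evaluated at $q_i/q_0$.

A monopolist who sells with probability $z$ earns $\phi_i(z)=zP_i(z/(1-z))$. This function is strictly concave, with a maximizer $z_i^m\in(0,1)$. Her deterministic value with $x$ units and $N$ customers is
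$$M_i(x,N)=N\phi_i(\min\{x/N,z_i^m\})\ \text{ for }N>0,\qquad M_i(x,N)=0\ \text{ for }N\le0 .$$
The function $M_i$ is continuous and nondecreasing. On $\mathbb R_+^2$ it is concave and homogeneous, hence superadditive. Define
$$V_i(x,\tau)=M_i\Big(x_i,\ \tau-\sum_{j\ne i}x_j\Big),\qquad v_i=V_i(c,1),$$
$$\mathcal E(c)=\{u:\ v\le u\le R(q)\text{ for some }q\text{ with }0\le q\le c,\ q_0>0\}.$$
The set $\mathcal E(c)$ is convex. Below, a price range is *wide enough* if it contains a suitable compact interval that does not depend on $T$.

**Theorem 4.3:** Assume attraction demand and one customer per period.

(a) If (2) holds, then $\mathcal E(c)=\{R(c)\}$. Otherwise $\mathcal E(c)$ has nonempty interior.

(b) If the price range is wide enough, every limit point of $J/T$ along Nash equilibria, as $T\to\infty$, lies in $\mathcal E(c)$.

(c) Let $u\in\mathcal E(c)$ and $\xi>0$. If the price range is wide enough, then for all large $T$ there is a pure Nash equilibrium with $|J/T-u|\le\xi$. The range required may include negative prices.

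We first show that $V_i$ is approximately the revenue to which rivals can hold seller $i$. Let $\bar r=\max_i\max_wr_i(w)$ and $\bar w=\min_jP_j^{-1}(p_{\min})$.

**Lemma 4.3:** Consider a state $x$ with $\tau\le T$ periods left.

(i) Fix $\delta>0$. If $x_i\ge\delta T$, seller $i$ can guarantee $V_i(x,\tau)-O(\sqrt T)$ by a constant price from a compact interval that depends only on $\delta$ and $P_i$.

(ii) If all her rivals post $p_{\min}$ while in stock, she earns at most $V_i(x,\tau)+\tau\bar r/\bar w$.

**Proof:** Let $N=\tau-\sum_{j\ne i}x_j$. At least $N$ customers do not buy from a rival, and each such customer lowers this quantity by one.

(i) If $N\le0$, any positive price will do. Otherwise let $z=\min\{x_i/N,z_i^m\}$, which lies in $[\min\{\delta,z_i^m\},z_i^m]$. The price $P_i(z/(1-z))$ is positive, and it yields expected sales of at least $\mathbb E\min\{x_i,\mathrm{Bin}(N,z)\}\ge Nz-\sqrt N$.

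(ii) Her expected revenue in a period is $(h_0+h_i)\phi_i(z)$, where $z=w_i/(1+w_i)$. Consider the periods in which the current value of $N$ is positive. Over these periods the weights $h_0+h_i$ have expected sum $N^+$, and the weighted values of $z$ have expected sum at most $x_i$. By Jensen's inequality they yield at most $M_i(x_i,N)$. In every other period some rival is in stock, and she earns at most $\bar r/\bar w$. $\square$

**Proof of Theorem 4.3(a):** Write $N_i=1-\sum_{j\ne i}c_j$. Under (2) we have $\lambda_i\ge\nu_i$ at $w_i^*$, so $c_i/N_i\le z_i^m$ and $v=R(c)$. For $q\le c$, concavity gives
$$\sum_i\frac{R_i(q)-R_i(c)}{\lambda_i}\le(1-\sigma)\sum_i(q_i-c_i)\le0 .$$
Hence $\mathcal E(c)=\{R(c)\}$.

Suppose (2) fails. It suffices to find $q$ with
$$0<q<c,\qquad q_0>0,\qquad R(q)>v, \tag{7}$$
where the inequalities are strict in every coordinate. Put $\hat q_i=\min\{c_i,z_i^mN_i^+\}$. If some $\hat q_i>0$, then $\hat q_i<N_i\le1-\sum_{j\ne i}\hat q_j$. So in all cases $\hat q_0>0$.

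If $\hat q=c$, then $v=R(c)$ and $\lambda_i\ge\nu_i>0$ for all $i$, so $\sigma>1$. Lower each $c_j$ at rate $\nu_j/\lambda_j$. Then $R_i$ rises at rate $\nu_i(\sigma-1)>0$, which gives (7).

Otherwise $\hat q_k<c_k$ for some $k$. Every $i\ne k$ with $\hat q_i>0$ has $R_i(\hat q)>R_i(\hat q_i,c_{-i})=v_i$. Lower these sellers' shares slightly. All rivals of $k$ are now strictly below their inventories, so $R_k>v_k$ if $\hat q_k>0$. Sellers with $\hat q_i=0$ have $v_i=0$, and giving them sufficiently small positive shares yields (7). $\square$

**Proof of Theorem 4.3(b):** Lemma 4.3(i) gives $J_i/T\ge v_i-o(1)$. Let $\bar q$ be the vector of expected sales divided by $T$. Then $\bar q\le C/T$, the share $\bar q_0$ is bounded below, and Jensen's inequality gives $J/T\le R(\bar q)$. Pass to a convergent subsequence. $\square$

**Proof of Theorem 4.3(c):** *Step 1: two auxiliary equilibria.* Given continuation values, a seller's payoff in one period is a concave function of $w_i$ divided by $1+\sum_jw_j$. It is continuous, and it is quasi-concave in $w_i$ on a compact interval. The one-period game therefore has a pure equilibrium [6], and backward induction gives a pure Markov perfect equilibrium. Together with (a) and (b), this settles the case in which (2) holds.

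Let $p^B$ be a pure equilibrium of the one-shot game with all sellers in stock. Take the price range to contain the price $1$. Then all prices in $p^B$ are positive, so $w_j\le P_j^{-1}(0)$. Comparison with the price $1$ shows that every seller's revenue at $p^B$ lies in $[b,\bar r]$, for some $b>0$ independent of the range.

*Step 2: a price cycle.* Suppose (2) fails. By (7) and concavity, after an arbitrarily small change of $u$ we may assume $v<u<R(q)$ with $0<q<c$ and $q_0>0$.

Use the prices that give shares $q$, except that for each $i$, in a separate fraction $(R_i(q)-u_i)/L$ of the periods, seller $i$ posts $-L$. As $L\to\infty$, average revenues tend to $u$ and average sales tend to $q$. Taking $L$ large and approximating the fractions by rationals gives a finite cycle of price vectors. Rename its average revenues and sales $u$ and $q$. Then $v<u$ and $0<q<c$, and $u\le R(q)$ by concavity.

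For $0\le s\le1$ we claim that
$$V_i(c-sq,1-s)\le(v_i-su_i)^+. \tag{8}$$
If the second argument of $M_i$ on the left is nonpositive, the left side is zero. Otherwise superadditivity gives $v_i\ge V_i(c-sq,1-s)+sV_i(q,1)$, and $V_i(q,1)\ge R_i(q)\ge u_i$. This proves (8).

*Step 3: the strategies.* Choose a small $\delta>0$ with $(1-\delta)u\ge v$ and $c_i-q_i\ge2\delta$ for all $i$. Let $T_1=\lceil(1-\delta)T\rceil$ and $D^t=\sum_{s\le t}d^s-tq$. Sales are *on track* after $t\le T_1$ periods if the Euclidean norm satisfies $|D^s|\le\zeta(T+s)$ for all $s\le t$.

By (8), homogeneity and uniform continuity, we can fix $\zeta\in(0,\delta/4)$ with the following property. For large $T$, if sales are on track after $t<T_1$ periods, then
$$V_i(x^{t+1},T-t)\le(T_1-t)u_i+b\delta T/2. \tag{9}$$
While sales are on track, every seller holds at least $\delta T$ units.

The sellers follow the cycle until the first of the following events.

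- Some seller departs from the cycle. All then post $p_{\min}$ for the rest of the season.
- Sales go off track with no such departure. All then play the Markov perfect equilibrium.
- Period $T_1$ ends with neither event. All then post $p^B$ to the end, whatever happens.

No deviation is profitable after the second event. None is profitable after the third either, because no seller can run out before the end. It remains to check departures from the cycle.

*Step 4: staying on track.* Couple play with an endless run of the cycle in which all sellers stay in stock. At an on-track history let $a=\zeta(T+t)-|D^t|\ge0$ be the margin. The mean change of $D$ over any number of periods is bounded. By Hoeffding's inequality, the probability of going off track $k$ periods later is at most $K'e^{-(a+k)/K'}$, where $K'$ depends only on the cycle and $\zeta$.

This has three consequences. From the start, sales stay on track with probability $1-o(1)$. From any on-track history, the probability of first going off track more than $\sqrt T$ periods later is $o(1)$. And if $a$ exceeds a constant $a_0$, sales stay on track with probability at least $1/2$.

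Suppose $a\le a_0$. Since $q$ is a convex combination of $0,e_1,\dots,e_n$, some outcome $d$ has $(d-q)\cdot D^t\le0$. That outcome raises $|D|^2$ by at most $2$. As $|D^t|\ge\zeta T-a_0$, for large $T$ it raises the margin by at least $\zeta/2$. Every outcome has probability bounded below along the cycle, and a bounded number of such outcomes brings the margin above $a_0$.

Thus, from every on-track history, sales stay on track through $T_1$ with probability at least some $\pi_0>0$. This number depends only on the cycle and $\zeta$.

*Step 5: incentives.* Fix an on-track history after $t<T_1$ periods, and write $V=V_i(x^{t+1},T-t)$. The value $V_i$ never increases along play. By Lemma 4.3(ii), departing now earns seller $i$ at most
$$V+\bar r+T\bar r/\bar w .$$

Suppose instead that she conforms. Her revenue from running the cycle through $T_1$ differs from $(T_1-t)u_i$ by $O(\sqrt T)$ in mean absolute value. If sales stay on track, she then earns at least $b(T-T_1)$ more in expectation. By (9), this event contributes at least its probability times $V+b\delta T/2$, less $O(\sqrt T)$.

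If sales go off track within $\sqrt T$ periods, Lemma 4.3(i) and uniform continuity show that she earns at least $V-o(T)$. The remaining event has probability $o(1)$. So conforming earns at least
$$V+\pi_0b\delta T/2-o(T),$$
uniformly over on-track histories.

The numbers $\pi_0$, $b$ and $\delta$ do not depend on the price range. Take a range that contains the prices used above and has $\bar r/\bar w<\pi_0b\delta/2$. For large $T$ no first departure is profitable, so the profile is a Nash equilibrium. By Step 4, $J_i/T$ lies between $(1-\delta)u_i-o(1)$ and $(1-\delta)u_i+\delta\bar r+o(1)$. Taking $\delta$ small completes the proof. $\square$

The open-loop prediction can lie outside $\mathcal E(c)$.

**Corollary 4.1:** In the setting of Theorem 4.3, consider an open-loop equilibrium for inventories $cT$, with constant interior prices and sales rates $q=h(p)\le c$. Suppose seller $i$ has stock left and all her rivals sell out. Then $R_i(q)<v_i$. If the price range is wide enough and $T$ is large, her revenue in every closed-loop Nash equilibrium exceeds her open-loop revenue by an amount of order $T$.

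**Proof:** Her first-order condition in (1) is $\lambda_i(w_i)(1+\sum_{j\ne i}w_j)=\nu_i(w_i)$. Hence $\lambda_i<\nu_i$, which means $q_i/N_i>z_i^m$. So $R_i(q)=N_i\phi_i(q_i/N_i)<N_i\phi_i(z_i^m)=v_i$. Apply Theorem 4.3(b). $\square$

## V. Computation of Market Equilibrium Prices

### A. An Explicit Policy

The run-out policy uses only a seller's own demand curve and stock, the time remaining, and the total stock in the market. No dynamic program has to be solved.

**Proposition 5.1:** Under the hypotheses of Theorem 4.2, if all sellers use run-out policies, no seller can gain more than a constant $K$ by any deviation.

**Proof:** Whatever seller $i$ does, Proposition 4.3 gives each rival $j$ at least $\Psi_j(C_j,y^1)-K$. By (6), seller $i$ earns at most $\Psi_i(C_i,y^1)+K$. Her own run-out policy earns at least $\Psi_i(C_i,y^1)-K$. $\square$

### B. Convergence of Learning

Perakis and Sood also ask whether sellers who repeat the season can learn the equilibrium. Suppose the season is played $L$ times with fresh customers, and sellers choose each season's strategy by arbitrary rules. A seller's *average regret* against a policy is the expected gain per season from using that policy against the strategies her rivals actually chose.

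**Theorem 5.1:** Under Conditions 4.1 and 4.2, suppose each seller has average regret at most $\varepsilon$ against her constant market-clearing price. Then the first bound of Theorem 4.1 holds for revenues and squared errors averaged over the $L$ seasons. Under the hypotheses of Theorem 4.2, average regret at most $\varepsilon$ against the run-out policy gives the bounds of that theorem for the averages.

**Proof:** The strategies of a uniformly chosen season form a correlated profile. The proofs of the two theorems use Definition 3.1 only for the deviation named in the hypothesis. $\square$

## VI. Numerical Examples

Take two logit sellers with $P_i(w)=2-\log w$, one customer per period and $c_1=c_2=c$. Then $\lambda=1-\log w$, $\nu=w$ and $z^m=1/2$. Condition (2) becomes $2w^*+\log w^*\le1$, that is, $c\le0.289$ approximately. For $1/3\le c\le1$ we have $v_i=1-c$. Table I compares the symmetric open-loop equilibrium with the symmetric points of $\mathcal E(c)$.

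TABLE I. Revenue per seller and per period.

| $c$ | Open-loop equilibrium | Symmetric points of $\mathcal E(c)$ |
|:-:|:-:|:-:|
| 0.25 | 0.673 | 0.673 only |
| 0.32 | 0.678 | 0.678 to 0.687 |
| 0.36 | 0.630 | 0.640 to 0.687 |
| 0.50 | 0.599 | 0.500 to 0.687 |

The table shows three kinds of behavior.

1) At $c=0.25$ the open-loop model describes every equilibrium. Each seller earns $\frac14(2+\log2)\,T-\frac34\log T+O(1)$.

2) At $c=0.32$ and $c=0.50$ the open-loop revenue is one limit of Nash equilibrium revenues among many.

3) At $c=0.36$ it is not a limit of equilibrium revenues. Either seller can secure $0.640$ per period by posting the monopoly price $2$ throughout.

Two questions remain open. One is which points of $\mathcal E(c)$ survive subgame perfection when (2) fails. The other is what happens when preferences change substantially over the season, since Theorem 4.1 controls that case only up to the error $\eta\Lambda$.
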